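\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A capacity bound for the simple bilevel programming (SBP) problem, tight when a solution lies well inside the constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of oracle calls needed to minimize a convex function $f$ over the minimizers of a convex function $g$ on a known compact convex set. No smoothness, Lipschitz constant or error bound is assumed. Our bounds depend on one geometric quantity $\kappa$. It is the least Gaussian channel capacity of an ellipsoid which is centred in the constraint set and on which both objectives exceed their optimal values by at most the prescribed tolerances. We give an algorithm, with one convex subproblem per call, which meets these tolerances after $O(1+\kappa)$ calls. The constant is absolute and the ellipsoid need not be known. Conversely, take any problem with a solution well inside the constraint set. Then every method, even a randomized one, needs on the order of $\kappa$ calls on some problem which agrees with a translate of the given one on the near-optimal set. The upper bound contains the usual subgradient and cutting plane bounds and can be much smaller than both. A second algorithm needs no lower level tolerance and reaches the absolute accuracy $|f-f^*|\le\varepsilon$, at the price of a logarithmic factor.
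\end{abstract}

\section{Introduction}
The object of this paper is the Simple Bilevel Programming (SBP) problem
\begin{equation}\label{sbp}
\begin{cases}
\min f(x)\\
\mbox{subject to } x\in\argmin\{g(y):y\in C\}.
\end{cases}
\end{equation}
The following hypotheses are in force in all sections. The closed Euclidean unit ball is denoted by $\B$.
\begin{itemize}
\item The set $C\subset\R^n$ is nonempty, compact and convex. It is known to the algorithm, together with a ball $x_0+R\B$, $R>0$, which contains it.
\item The functions $f,g:\R^n\to\R$ are convex.
\item The functions are available only through an oracle. One \emph{call} at $x$ returns $f(x)$, $g(x)$ and subgradients $f'(x)$, $g'(x)$. We count calls, not arithmetic operations.
\end{itemize}
We write $\alpha=\min_Cg$, and we let $f^*$ and $S$ be the optimal value and the solution set of \eqref{sbp}. For $\eta,\varepsilon>0$ put
\[
W(\eta,\varepsilon)=\{x\in\R^n:\ g(x)\le\alpha+\eta,\ f(x)\le f^*+\varepsilon\}.
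\]
A point of $W(\eta,\varepsilon)\cap C$ is called an \emph{$(\eta,\varepsilon)$-solution}.

Our starting point is the work of Dempe, Dutta, Pandit and Rao \cite{DDPR}. They minimize $f$ over the sets $\{x\in C:g(x)\le\alpha_k+\eta_k\}$, where $\alpha_k$ estimates $\alpha$ and the margin $\eta_k$ restores the Slater condition. Their convergence theorem needs no Lipschitz gradient, but it gives no rate. They also show by an example that a fixed margin, however small, can give a point far from $S$. Two questions arise. What governs the cost of solving \eqref{sbp} once all regularity constants are given up? And can the margin be dispensed with?

Let us first recall what is known. The early methods of Cabot \cite{Cabot} and Solodov \cite{Solodov} come with asymptotic guarantees, and Latafat et al.\ \cite{LTVP} treat locally Lipschitz gradients. Rates have been obtained for classes of problems described by Lipschitz constants, often together with a H\"olderian error bound; see for example \cite{BS,BCCH,WSJ}. For $L_f$- and $L_g$-Lipschitz objectives, Zhang et al.\ \cite{ZCXZ} find an $(\eta,\varepsilon)$-solution with $O(R^2\max\{L_f^2/\varepsilon^2,L_g^2/\eta^2\})$ calls up to a logarithm, which is nearly optimal for that class in high dimension. They also show that such constants give no bound at all on the cost of reaching $|f(x)-f^*|\le\varepsilon$ by zero-respecting methods.

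For single-level problems there are two classical bounds which need no smoothness \cite{NY,Nesterov}. The subgradient method needs $O(R^2/r^2)$ calls if the near-optimal set contains a ball of radius $r$. Cutting plane methods, such as the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE}, need a number of calls proportional to the logarithm of a volume ratio, which is $n\log(R/r)$ for a ball. Rodomanov and Nesterov \cite{RN} combine the subgradient and the ellipsoid method in one scheme. Recent methods adapt to unknown growth and smoothness exponents \cite{JTZ} or work with level sets alone \cite{SX}.

Neither classical bound suits (SBP). The margin $\eta$ must usually be far smaller than $\varepsilon$, so $W(\eta,\varepsilon)$ is very thin in some directions and comparatively thick in the others.

\begin{Example}\label{exintro}
Suppose that $W(\eta,\varepsilon)$ is an ellipsoid centred in $C$, with $m\ge1$ semi-axes of length $\delta$ and $n-m$ of length $r$, where $\delta\ll r<R/2$ and $m\ll n$. Such a shape is typical when the lower level fits $m$ equations in $n$ unknowns. The subgradient bound is $R^2/\delta^2$, and the cutting plane bound is at least of order $n$. The bound of this paper is of order at most
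\[
\frac{R^2}{r^2}+m\log\Big(1+\frac{R^2}{m\delta^2}\Big).
\]
\end{Example}

We attach to the problem a number $\kappa(\eta,\varepsilon)$, defined in \eqref{kappa} by Shannon's water-filling formula, and we prove three results.
\begin{enumerate}[(i)]
\item Given $\eta$, an $(\eta,\varepsilon)$-solution is found with $O(1+\kappa(\eta,\varepsilon))$ calls (Theorem \ref{thmA}).
\item Given only $\varepsilon$, a point with $g(x)\le\alpha+\eta$ and $|f(x)-f^*|\le\varepsilon$ is found with the same number of calls times a logarithm. This holds at once for every margin $\eta$ whose relaxation lowers the optimal value by at most $\varepsilon$ (Theorem \ref{thmB}).
\item Suppose that a solution lies at a distance comparable to $R$ from the boundary of $C$. Then the bound in (i) is optimal up to a constant factor on the class of problems which agree with a translate of the given problem on its near-optimal set (Theorem \ref{thmL}). This holds for every such problem, whatever the shape of $W(\eta,\varepsilon)$, and also against randomized methods which know that shape.
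\end{enumerate}
We are not aware of matching bounds of this kind even for $f\equiv0$, that is, for ordinary convex minimization.

Several ingredients come from earlier work. Our scheme is a regularized form of the method of \cite{TKE}. Relative entropy between Gaussian laws is minimized under second-order cone constraints in confidence-weighted learning \cite{CDP}, and bounds which depend on a spectrum are known for the second-order perceptron \cite{CCG}. Bisection on the upper level value is used in \cite{WSJ,ZCXZ}, and our feasibility test is in the spirit of level methods \cite{LNN}. The lower bound follows the information-theoretic approach of \cite{NY,BGP}, where the hard functions have a special form. Bounds for an individual function were studied in \cite{CDLZ} for noisy oracles.

Section 2 defines the capacity and the cutting scheme. Section 3 collects the lemmas. Section 4 contains the two algorithms with their analysis, and Section 5 contains the lower bound. In Section 6 we estimate $\kappa$ for some classes of problems.

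\section{General cutting scheme for SBP}
An \emph{ellipsoid} is a set $E=x+A\B$ with $A$ invertible. Its centre is $x$, and its semi-axes $a_1,\dots,a_n$ are the singular values of $A$. We define
\begin{equation}\label{cap}
\capa(E)=\max\Big\{\frac12\sum_{i=1}^n\log\Big(1+\frac{p_i}{a_i^2}\Big):\ p_i\ge0,\ \sum_{i=1}^np_i\le R^2\Big\}.
\end{equation}
This is the capacity of $n$ parallel Gaussian channels with noise variances $a_i^2$ and total power $R^2$; see \cite[Section 9.4]{CT}. The capacity of problem \eqref{sbp} is
\begin{equation}\label{kappa}
\kappa(\eta,\varepsilon)=\inf\{\capa(E):\ E\subset W(\eta,\varepsilon)\mbox{ is an ellipsoid with centre in }C\}.
\end{equation}
It is finite, since every point of $S$ is interior to $W(\eta,\varepsilon)$.

Let $\psi(s)=\frac12(s^2-1)-\log s$ for $s>0$. This function is nonnegative, decreases on $(0,1]$ and vanishes at $1$. For a scale $\sigma>0$ put
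\begin{equation}\label{D}
\begin{split}
D(x+A\B)&=\frac{\|x-x_0\|^2}{2\sigma^2}+\sum_{i=1}^n\psi\Big(\frac{a_i}{\sigma}\Big)\\
&=\frac{\|x-x_0\|^2+\tr(AA^T)}{2\sigma^2}-\log|\det A|+n\log\sigma-\frac n2 .
\end{split}
\end{equation}
The scheme makes each call at the centre of an ellipsoid which respects all earlier cuts and nearly minimizes $D$.

\medskip
\noindent\textbf{Scheme CUT$(N)$.} Put $\sigma^2=20R^2/N$. For $j=1,\dots,N$ do the following.
\begin{enumerate}
\item Consider the problem $(Q_j)$ in $x$ and a symmetric positive definite matrix $A$,
\[
\begin{cases}
\min D(x+A\B)\\
\mbox{subject to } \ip{v_i}{x-x_i}+\|Av_i\|\le0,\quad 1\le i<j,\\
x\in C.
\end{cases}
\]
Stop if it is infeasible. Otherwise let $E_j$ be a feasible ellipsoid whose value is within $1/60$ of the infimum, and let $x_j$ be its centre.
\item Call the oracle at $x_j$ and choose a vector $v_j$. Stop if $v_j=0$.
\end{enumerate}
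The rule which chooses $v_j$ between $f'(x_j)$ and $g'(x_j)$ is given in Section 4.

\begin{Remark}
By the second line of \eqref{D}, $(Q_j)$ is a convex problem. Its $i$th constraint says that the ellipsoid lies in the half-space $\{y:\ip{v_i}{y-x_i}\le0\}$. The problem does not involve $f$ or $g$, and it is solved only to a fixed absolute accuracy. Since $(Q_1)$ is feasible, at least one call is always made.
\end{Remark}

\section{Preliminary Results}
Put $\chi(s)=\psi(\min\{s,1\})$. This function is nonincreasing, and $0\le\chi(s)\le\log^+(1/s)$. The first lemma records the usual duality for water-filling.

\begin{Lemma}\label{lemcap}
Let $E$ be an ellipsoid with semi-axes $a_i$.
\begin{enumerate}[(i)]
\item $\capa(E)=\min_{\tau>0}\big\{R^2/(2\tau^2)+\sum_i\chi(a_i/\tau)\big\}$.
\item If $0<\lambda\le1$, every translate of $\lambda E$ has capacity at most $\lambda^{-2}\capa(E)$.
\end{enumerate}
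\end{Lemma}
\begin{proof}
The maximum of $\frac12\log(1+p/a^2)-p/(2\tau^2)$ over $p\ge0$ is attained at $p=(\tau^2-a^2)_+$ and equals $\chi(a/\tau)$. Summation gives the inequality $\le$ in (i) for each $\tau$. Equality holds when $\sum_i(\tau^2-a_i^2)_+=R^2$. Part (ii) follows from \eqref{cap} and $\log(1+ct)\le c\log(1+t)$ for $c\ge1$, $t\ge0$.
\end{proof}

The next lemma is the main step of the upper bounds. It extends to $D$ the volume inequality behind the method of \cite{TKE}.

\begin{Lemma}\label{lemtwo}
Let $E$ and $E'$ be ellipsoids with centres $x$ and $x'$, and suppose that $x$ is not an interior point of $E'$. Then the convex hull of $E\cup E'$ contains an ellipsoid $E''$ with centre $(x+x')/2$ such that
\[
D(E)+D(E')-2D(E'')\ge\frac1{15}.
\]
\end{Lemma}
\begin{proof}
We may assume $x_0=0$. Write $E=x+A\B$. By the polar decomposition, $E'=x'+AT\B$ for a symmetric positive definite $T$. Put
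\[
m=\frac{x+x'}2,\qquad M=\frac{A(I+T)}2,\qquad Z=(T-I)(T+I)^{-1},\qquad p=M^{-1}\frac{x'-x}2 .
\]
The matrix $Z$ is symmetric, its operator norm $s$ is less than $1$, and
\[
E=m+M\big(-p+(I-Z)\B\big),\qquad E'=m+M\big(p+(I+Z)\B\big).
\]
The hypothesis on $x$ says that $\|2(I+Z)^{-1}p\|\ge1$. Hence $\|p\|\ge(1-s)/2$. Define
\[
Q=I-\tfrac12Z^2+\tfrac13pp^T,\qquad E''=m+MQ^{1/2}\B .
\]

We first check the inclusion. For a unit vector $e$ let $b=\ip ep$ and $c=\ip e{Ze}$. The support functions of the sets $\pm p+(I\pm Z)\B$ at $e$ are at least $1\pm(b+c)$. So the support function of their convex hull is at least $1+|b+c|$. We have
\[
(b+c)^2-\tfrac13b^2+\tfrac12c^2=\tfrac16(2b+3c)^2\ge0,\qquad c^2\le\ip e{Z^2e}.
\]
Therefore $(1+|b+c|)^2\ge1+(b+c)^2\ge\ip e{Qe}$, which proves the inclusion.

Now we compare the values of $D$, using the second line of \eqref{D}. The numerators of the quadratic terms for $E$ and $E'$ add up to
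\[
2\|m\|^2+2\tr\big(M(I+Z^2+pp^T)M^T\big)\ge2\|m\|^2+2\tr(MQM^T).
\]
The right side is twice the numerator for $E''$. It follows that
\[
D(E)+D(E')-2D(E'')\ge\log\frac{\det Q}{\det(I-Z^2)} .
\]
Since $0\prec I-\frac12Z^2\preceq I$, we have $\det Q\ge(1+\frac13\|p\|^2)\det(I-\frac12Z^2)$. Each eigenvalue $z$ of $Z$ satisfies $(1-z^2/2)/(1-z^2)\ge1+z^2/2$. Thus
\[
\frac{\det Q}{\det(I-Z^2)}\ge\Big(1+\frac{s^2}2\Big)\Big(1+\frac{(1-s)^2}{12}\Big)\ge1+\frac{s^2}2+\frac{(1-s)^2}{12}\ge\frac{15}{14}.
\]
Finally, $\log(15/14)\ge1/15$.
\end{proof}

\begin{Lemma}\label{lemcut}
Let $E$ be an ellipsoid with centre in $C$, and let $N>40\capa(E)$. However the vectors $v_j$ are chosen, there are a step $j$ of CUT$(N)$ and a point $y\in E$ with $\ip{v_j}{y-x_j}\ge0$.
\end{Lemma}
\begin{proof}
Suppose not. Then no $v_j$ vanishes and $E$ is feasible for every subproblem, so all $N$ steps are carried out. Let $\Phi_j$ be the infimum in $(Q_j)$ for $1\le j\le N+1$. We have $\Phi_1\ge0$.

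Let $E'$ be feasible for $(Q_{j+1})$. It lies in a half-space whose boundary contains $x_j$, so Lemma \ref{lemtwo} applies to $E_j$ and $E'$. The resulting ellipsoid is feasible for $(Q_j)$. Hence
\[
\Phi_j+\tfrac1{60}+D(E')-2\Phi_j\ge\tfrac1{15}.
\]
Taking the infimum over $E'$ gives $\Phi_{j+1}\ge\Phi_j+1/20$. Therefore $\Phi_{N+1}\ge N/20$.

Let $\tau$ attain the minimum in Lemma \ref{lemcap}(i) for $E$. Then $R^2/(2\tau^2)<N/40=R^2/(2\sigma^2)$, so $\tau>\sigma$. Reduce each semi-axis $a_i$ of $E$ to $\min\{a_i,\sigma\}$. The smaller ellipsoid is feasible for $(Q_{N+1})$, and so
\[
\Phi_{N+1}\le\frac{R^2}{2\sigma^2}+\sum_i\chi\Big(\frac{a_i}\sigma\Big)\le\frac N{40}+\sum_i\chi\Big(\frac{a_i}\tau\Big)\le\frac N{40}+\capa(E)<\frac N{20}.
\]
This is a contradiction.
\end{proof}

The last two lemmas are needed only for the lower bound. Entropy means differential entropy. We use three standard facts \cite[Chapter 8]{CT}. The entropy of a vector is at most the sum of the entropies of its coordinates. The entropy of $Y$ is at most $-\Ex\log r(Y)$ for every probability density $r$. A vector with covariance $V^2$ has entropy at most $\frac12\log\det(2\pi eV^2)$.

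\begin{Lemma}\label{lemgauss}
Let $\gamma$ be the law $\mathcal N(0,\sigma^2I)$, and let $U$ be a closed convex set with $\gamma(U)>0$. Let $\xi$ have the law $\gamma$ conditioned on $U$. Denote its mean by $m$ and its covariance by $V^2$, where $V\succ0$ has eigenvalues $s_i$. Then
\begin{enumerate}[(i)]
\item $\|m\|^2/(2\sigma^2)+\sum_i\psi(s_i/\sigma)\le-\log\gamma(U)$;
\item for $w\ne0$, the density of $\ip w\xi$ is at most $1/\|Vw\|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The entropy of $\xi$ equals $\log\gamma(U)+\frac n2\log(2\pi\sigma^2)+(\|m\|^2+\tr V^2)/(2\sigma^2)$. It is at most $\frac12\log\det(2\pi eV^2)$, and rearranging gives (i). The law of $\xi$ is log-concave, and so are its marginals. A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV}. This gives (ii).
\end{proof}

\begin{Lemma}\label{lement}
Let $Y$ be a real random variable with standard deviation $\tau$, and let $\zeta$ be independent of $Y$ and uniform on $[0,1]$. Then $Y+\zeta$ has entropy at most $5\tau/2$.
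\end{Lemma}
\begin{proof}
The case $\tau=0$ is clear. Otherwise assume $\Ex Y=0$ and use the density
\[
r(t)=(1+2\tau)^{-1}\exp\big(-\dist(t,[0,1])/\tau\big).
\]
For each real $y$ we have $\Ex\dist(y+\zeta,[0,1])\le y^2/2$. So the entropy is at most $\log(1+2\tau)+\tau/2\le5\tau/2$.
\end{proof}

\section{Algorithms for (SBP) with arbitrary convex objective functions}
Our first algorithm keeps the plan of \cite{DDPR}: estimate $\alpha$, add a margin, and minimize $f$ over the relaxed set.

\medskip
\noindent\textbf{Algorithm with a margin: (SBP-M).} The inputs are $\eta>0$ and $N\ge1$.
\begin{enumerate}
\item Run CUT$(N)$ with $v_j=g'(x_j)$. Put $t=\min_jg(x_j)+\eta/2$.
\item Run CUT$(N)$ afresh, with $v_j=g'(x_j)$ if $g(x_j)>t$ and $v_j=f'(x_j)$ otherwise.
\item Among the points of both runs which satisfy $g\le t$, return one with the least value of $f$.
\end{enumerate}

\begin{Theorem}\label{thmA}
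The algorithm (SBP-M) makes at most $2N$ calls. Its output is an $(\eta,\varepsilon)$-solution for every $\varepsilon>0$ such that $N>160\,\kappa(\eta,\varepsilon)$.
\end{Theorem}
\begin{proof}
Choose an ellipsoid $E\subset W(\eta,\varepsilon)$ with centre in $C$ and $N>160\capa(E)$. Take $x^*\in S$ and put $E_1=\frac12(x^*+E)$. Its centre is in $C$, it lies in $W(\eta/2,\varepsilon/2)$ by convexity, and $N>40\capa(E_1)$ by Lemma \ref{lemcap}(ii).

In the first run, Lemma \ref{lemcut} gives $j$ and $y\in E_1$ with $\ip{g'(x_j)}{y-x_j}\ge0$. Hence $g(x_j)\le g(y)\le\alpha+\eta/2$. As all calls are made in $C$, we get $\alpha+\eta/2\le t\le\alpha+\eta$.

Now take $j$ and $y\in E_1$ from Lemma \ref{lemcut} for the second run. If $g(x_j)>t$, then $g(y)\ge g(x_j)>\alpha+\eta/2$, which is impossible. So $g(x_j)\le t$ and $v_j=f'(x_j)$. This gives $f(x_j)\le f(y)\le f^*+\varepsilon$. The output therefore satisfies $g\le t\le\alpha+\eta$ and $f\le f^*+\varepsilon$.
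\end{proof}

\begin{Remark}\label{remdouble}
The value of $\kappa$ need not be known. Run (SBP-M) with $N=1,2,4,\dots$. The first run with $N>160\kappa(\eta,\varepsilon)$ ends after at most $4+1280\,\kappa(\eta,\varepsilon)$ calls in total. Its output and all later outputs are $(\eta,\varepsilon)$-solutions. We do not claim that the algorithm can recognize this moment.
\end{Remark}

An $(\eta,\varepsilon)$-solution may have a value of $f$ far below $f^*$. Let us call $\eta>0$ \emph{admissible} for $\varepsilon$ if
\begin{equation}\label{adm}
\min\{f(x):x\in C,\ g(x)\le\alpha+\eta\}\ge f^*-\varepsilon .
\end{equation}
By compactness, all sufficiently small margins are admissible; see also \cite[Theorem 2.1]{DDPR}. Without an error bound we do not know how small they must be. The next algorithm does not ask for a margin.

\medskip
\noindent\textbf{Margin-free algorithm: (SBP-MF).} The inputs are $\varepsilon>0$ and $N\ge1$.
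\begin{enumerate}
\item Run CUT$(N)$ with $v_j=g'(x_j)$, and let $\hat x$ be a point $x_j$ with the least value of $g$. Put $b=f(\hat x)$ and $\ell=b-2R\|f'(\hat x)\|$.
\item If $b-\ell\le\varepsilon$, return $\hat x$ and $\ell$. Otherwise put $\Delta=(b-\ell)/3$.
\item Run CUT$(N)$ afresh. If $f(x_j)>b-\Delta$, take $v_j=f'(x_j)$ and put $j$ in $J_f$. Otherwise take $v_j=g'(x_j)$ and put $j$ in $J_g$. Then test the system
\begin{equation}\label{test}
\begin{cases}
y\in C,\\
\ip{v_j}{y-x_j}\le0, & j\in J_g,\\
f(x_j)+\ip{v_j}{y-x_j}\le b-2\Delta, & j\in J_f .
\end{cases}
\end{equation}
\begin{enumerate}
\item If it has no solution, replace $\ell$ by $\ell+\Delta$.
\item If it has a solution and $J_g\neq\emptyset$, replace $b$ by $b-\Delta$. Let $\hat x$ be a point $x_j$, $j\in J_g$, with the least value of $g$.
\item If it has a solution and $J_g=\emptyset$, stop without output.
\end{enumerate}
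\item Go to Step 2.
\end{enumerate}

\begin{Theorem}\label{thmB}
Let $L$ be the largest norm of a subgradient of $f$ at a point of $C$. The algorithm (SBP-MF) makes at most $N(2+3\log^+(2RL/\varepsilon))$ calls.
\begin{enumerate}[(i)]
\item For every $N$, any output satisfies $\hat x\in C$, $\ell\le f^*$ and $f(\hat x)\le\ell+\varepsilon$.
\item If $\eta$ is admissible for $\varepsilon$ and $N>2560\,\kappa(\eta,\varepsilon)$, then there is an output, and
\[
g(\hat x)\le\alpha+\eta,\qquad|f(\hat x)-f^*|\le\varepsilon,\qquad f^*-2\varepsilon\le\ell\le f^* .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
After Step 1 we have $b-\ell\le2RL$. Steps 3(a) and 3(b) multiply this difference by $2/3$. This gives the bound on the number of calls.

The inequalities $f(\hat x)\le b$ and $\ell\le f^*$ hold after Step 1. The first is clearly preserved. For the second, take $x^*\in S$. Since $g(x^*)\le g(x_j)$, it satisfies the inequalities of \eqref{test} indexed by $J_g$. If $f^*\le b-2\Delta$, it satisfies the others as well. So Step 3(a) is taken only when $f^*>b-2\Delta=\ell+\Delta$. This proves (i).

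For (ii), choose an ellipsoid $E\subset W(\eta,\varepsilon)$ with centre in $C$ and $N>2560\capa(E)$. We show by induction that $g(\hat x)\le\alpha+\eta$ and that Step 3(c) is never taken. After Step 1 the inequality follows from Lemma \ref{lemcut}.

Assume that it holds on entering Step 3. By \eqref{adm}, $f^*\le f(\hat x)+\varepsilon\le b+\varepsilon$. Since $\varepsilon<3\Delta$, we get
\[
f(z)\le b+2\varepsilon<b+6\Delta\qquad\mbox{for all }z\in E .
\]
Step 3(a) does not change $\hat x$, so suppose that \eqref{test} has a solution $y$. The ellipsoid $\frac78y+\frac18E$ has its centre in $C$ and capacity at most $64\capa(E)$. By Lemma \ref{lemcut} there are $j$ and $z\in E$ with
\begin{equation}\label{mix}
\tfrac78\ip{v_j}{y-x_j}+\tfrac18\ip{v_j}{z-x_j}\ge0 .
\end{equation}
If $j\in J_f$, then \eqref{mix}, \eqref{test} and the subgradient inequality give
\[
f(x_j)\le\tfrac78(b-2\Delta)+\tfrac18f(z)<b-\Delta ,
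\]
contrary to the definition of $J_f$. Hence $j\in J_g$, and Step 3(b) is taken. Now $\ip{v_j}{y-x_j}\le0$, so \eqref{mix} gives $\ip{v_j}{z-x_j}\ge0$. Thus $g(x_j)\le g(z)\le\alpha+\eta$, and the induction is complete. The remaining inequalities follow from (i) and \eqref{adm}.
\end{proof}

\begin{Remark}
Doubling $N$ as in Remark \ref{remdouble} gives the conclusions of (ii) after
\[
O\big((1+\kappa(\eta,\varepsilon))\log(2+RL/\varepsilon)\big)
\]
calls, simultaneously for all admissible $\eta$. The algorithm uses $g$ only through comparisons of its values and the directions of its subgradients. In particular, multiplying $g$ by a small constant has no effect on it.
\end{Remark}

\section{Lower bound for (SBP) with an interior solution}
In this section we fix a problem \eqref{sbp} and tolerances $\eta,\varepsilon>0$. We write $W=W(\eta,\varepsilon)$ and $\kappa=\kappa(\eta,\varepsilon)$, and we assume that
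\begin{equation}\label{interior}
x^*+\rho\B\subset C\qquad\mbox{for some }x^*\in S\mbox{ and }\rho>0 .
\end{equation}
Note that $\rho\le R$. The main case is an unconstrained problem with a solution known to lie within $R/2$ of $x_0$. There we take $C=x_0+R\B$ and $\rho=R/2$.

No lower bound can hold for one problem alone, since a method could have its solution built in. We therefore hide the position of the near-optimal set. Put $W_0=W\cap(x^*+3R\B)$. A \emph{copy} of the problem is a problem with the same set $C$ and with convex objectives $\tilde f,\tilde g:\R^n\to\R$ such that, for some $u$ with $\|u\|\le\rho/2$,
\[
\tilde f(x+u)\ge f(x),\qquad\tilde g(x+u)\ge g(x)\qquad\mbox{for all }x,\mbox{ with equality for }x\in W_0 .
\]

\begin{Lemma}\label{lemcopy}
A copy has the same optimal values $\alpha$ and $f^*$ as the original problem. Its set of $(\eta,\varepsilon)$-solutions is $(W+u)\cap C$, and its capacity is at most $16(R/\rho)^2(\kappa+1)$.
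\end{Lemma}
\begin{proof}
As $x^*$ is interior to $C$, it minimizes $g$ over $\R^n$ and $f$ over $\argmin_{\R^n}g$. Since $x^*+u\in C$, the optimal values are unchanged. The near-optimal set of the copy lies between $W_0+u$ and $W+u$. These two sets have the same intersection with $C$, because $C-u\subset x^*+3R\B$.

Let $E\subset W$ be an ellipsoid with centre in $C$. Reduce to $R$ those semi-axes which exceed $R$. The result lies in $W_0$, and by \eqref{cap} its capacity is at most $\capa(E)+1/2$. Contract it towards $x^*$ with ratio $\rho/(4R)$ and translate it by $u$. We obtain an ellipsoid in $W_0+u$ with centre in $x^*+\rho\B$. Now apply Lemma \ref{lemcap}(ii).
\end{proof}

By a \emph{method} we mean a possibly randomized measurable rule which makes $N$ calls in a fixed bounded set $X\supset C$ and returns a point $\hat x\in C$. It may know $C$, $f$, $g$, $\eta$ and $\varepsilon$. Its oracle may be any \emph{local} one. This means that the answers at $x$ agree for two pairs of objectives which agree near $x$. Derivatives of all orders are thus allowed.

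\begin{Theorem}\label{thmL}
There is an absolute constant $c>0$ with the following property. Assume \eqref{interior} and
\[
N+1\le c\,(\rho/R)^4\,\kappa .
\]
Then for every method with $N$ calls the following hold.
\begin{enumerate}[(i)]
\item On some copy, with probability at least $4/5$, both $\tilde g(\hat x)>\alpha+\eta$ and $\tilde f(\hat x)>f^*+\varepsilon$.
\item If $\diam W\le\rho/12$, then on some copy, with probability at least $2/5$, the distance from $\hat x$ to the solution set is at least $\diam W$.
\end{enumerate}
If $f$ or $g$ is of class $C^k$, $1\le k\le\infty$, so is the corresponding objective of these copies.
\end{Theorem}

\begin{proof}
We take $c=10^{-12}$, with no attempt to optimize it. The copy is built from a hidden Gaussian vector in $T$ stages. Each stage reveals a bounded amount of information on average, yet separates any given point from the near-optimal set with probability bounded below. Put
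\[
T=1300(N+1),\qquad\sigma^2=\frac{\rho^2}{800\,T},\qquad\theta=\frac1{64},\qquad\delta=\frac\theta{n+1},
\]
and let $\gamma=\mathcal N(0,\sigma^2I)$. Choose $y_1,y_2\in W_0$ with $\|y_2-y_1\|=\diam W_0$. The compact convex set $K=4W_0-3y_1$ contains both $W_0$ and $W_0+3(y_2-y_1)$. Let $h_K$ be its support function.

\smallskip
\emph{Step 1: directions attached to a large set.}
Call a closed convex set $U$ \emph{large} if $\gamma(U)\ge e^{-25T}$. For a large $U$ let $m$, $V$ and $s_i$ be as in Lemma \ref{lemgauss}. Part (i) of that lemma gives
\begin{equation}\label{large}
\|m\|\le\rho/4,\qquad\min_is_i\ge\sigma e^{-25T-1},\qquad\capa\big((4R/\rho)V\B\big)\le50T .
\end{equation}
For the last inequality use Lemma \ref{lemcap}(i) with $\tau=4R\sigma/\rho$, for which $R^2/(2\tau^2)=25T$.

We claim that $K$ contains no translate of $\theta V\B$. Otherwise $W_0$ contains a translate of $(\theta/4)V\B$. Contract it towards $x^*$ with ratio $\rho/(3R)$. This gives an ellipsoid in $W$ with centre in $x^*+\rho\B\subset C$. It is a translate of $\lambda(4R/\rho)V\B$, where $\lambda=\rho^2/(3072R^2)$. By Lemma \ref{lemcap}(ii),
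\[
\kappa\le50T\cdot3072^2(R/\rho)^4<10^{12}(N+1)(R/\rho)^4,
\]
contrary to the hypothesis.

Hence the inequalities $\ip wz\le h_K(w)-\theta\|Vw\|$, $w\in\R^n$, have no common solution $z$. Those for which $w$ is a signed coordinate vector confine $z$ to a compact set, so a finite subsystem has no solution. By Helly's theorem, some $n+1$ of the inequalities have none. Apply Farkas' lemma, absorb the multipliers into the vectors, and normalize. We obtain $w_0,\dots,w_n$, some possibly zero, with
\begin{equation}\label{w}
\sum_iw_i=0,\qquad\sum_i\|Vw_i\|=1,\qquad\sum_ih_K(w_i)<\theta .
\end{equation}
They can be chosen measurably in $V$. Indeed, in a fixed enumeration take the first rational tuple with $\sum_iw_i=0$ and $\sum_ih_K(w_i)<\theta\sum_i\|Vw_i\|$, and normalize it.

\smallskip
\emph{Step 2: the random stages.}
Draw $\xi$ from $\gamma$ and put $U_0=\R^n$. Let $1\le k\le T$. If $U_{k-1}$ is not large, stage $k$ is \emph{void} and $U_k=U_{k-1}$. Otherwise let $w_{k0},\dots,w_{kn}$ be the vectors \eqref{w} for $U_{k-1}$. Draw new independent variables $\zeta_{ki}$, uniform on $[0,1]$, and put
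\begin{align*}
q_{ki}&=\ip{w_{ki}}\xi+\zeta_{ki},\\
U_k&=\{z\in U_{k-1}:\ q_{ki}-1\le\ip{w_{ki}}z\le q_{ki}\mbox{ for all }i\},\\
d_{ki}(x)&=\ip{w_{ki}}x-h_K(w_{ki})-q_{ki}.
\end{align*}
All these variables are independent of the random seed of the method. Let $\mathcal F_k$ be generated by that seed and by the $q_{k'i}$ with $k'\le k$. By Bayes' formula and induction, the law of $\xi$ given $\mathcal F_k$ is $\gamma$ conditioned on $U_k$. Moreover, at a stage which is not void, the density of $(q_{ki})_i$ given $\mathcal F_{k-1}$, evaluated at the observed value, is $\gamma(U_k)/\gamma(U_{k-1})$.

The conditional expectation of $-\log(\gamma(U_k)/\gamma(U_{k-1}))$ is therefore the entropy of this density. By Lemma \ref{lement} and \eqref{w} it is at most $5/2$. So $\Ex[-\log\gamma(U_T)]\le5T/2$, and Markov's inequality gives
\begin{equation}\label{good}
\Pr(U_T\mbox{ is large})\ge9/10 .
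\end{equation}

Say that a stage $k$ which is not void \emph{rejects} $x$ if $d_{ki}(x)\ge\delta$ for some $i$. We claim that at such a stage, for every $\mathcal F_{k-1}$-measurable point $x$,
\begin{equation}\label{reject}
\Pr(\mbox{stage $k$ rejects }x\mid\mathcal F_{k-1})\ge1/130 .
\end{equation}
Condition on $\mathcal F_{k-1}$ and drop the index $k$. Put
\[
\tau_i=\|Vw_i\|,\qquad e_i=\ip{w_i}{x-\xi}-h_K(w_i)-\delta .
\]
Rejection means that $\zeta_i\le e_i$ for some $i$. Lemma \ref{lemgauss}(ii) gives $\Pr(|e_i|<\tau_i/8)\le1/4$. Recall that $\sum_i\tau_i=1$. By Markov's inequality, with probability at least $1/2$ the indices with $|e_i|<\tau_i/8$ carry at most half of this sum. In that event $\sum_i|e_i|\ge1/16$. Also $\sum_ie_i\ge-2\theta$ by \eqref{w}, so that
\[
\sum_i(e_i)_+=\frac12\sum_i|e_i|+\frac12\sum_ie_i\ge\frac1{64}.
\]
Given $\xi$, the probability of no rejection is at most $\exp(-\sum_i(e_i)_+)$. Since $\frac12(1-e^{-1/64})\ge1/130$, this proves \eqref{reject}.

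\smallskip
\emph{Step 3: the copy.}
Suppose that $U_T$ is large, so that no stage is void. Let $u\in U_T$ be the mean of $\gamma$ conditioned on $U_T$. By \eqref{large}, $\|u\|\le\rho/4$. Since $\ip{w_{ki}}u\le q_{ki}$, all the functions $d_{ki}$ are nonpositive on $K+u$. By \eqref{large} and \eqref{w}, $\|w_{ki}\|\le e^{25T+1}/\sigma$. Hence there is a nonrandom $\Lambda>0$ such that $d_{ki}\le\Lambda$ on $X$.

Let $b$ be a number with $b+2\le\min\{f,g\}$ on $W_0$. Let $H$ be larger than $\alpha+\eta$, than $f^*+\varepsilon$, and than all values of $f$ and $g$ on $X+\rho\B$. Choose nonrandom numbers $M_1>\dots>M_T>0$ with
\[
b+M_T\delta>H+2,\qquad M_k\delta>M_{k+1}\Lambda+2\quad(k<T),
\]
and define the affine functions $\varphi_{ki}=b+M_kd_{ki}$.

We combine them by the smoothed maximum $\mu(t_1,\dots,t_p)=\Ex\max_i(t_i+Y_i)$. Here the $Y_i$ are independent and have an even $C^\infty$ density supported in $[-1,1]$. The function $\mu$ is convex, nondecreasing and $C^\infty$. It is at least $\max_it_i$, and $\mu(t)=t$ for a single argument. An argument which is smaller than another by at least $2$ may be deleted. Put
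\[
\tilde g(x)=\mu\big(g(x-u),(\varphi_{ki}(x))_{k,i}\big),\qquad\tilde f(x)=\mu\big(f(x-u),(\varphi_{ki}(x))_{k,i}\big).
\]
These functions are convex and as smooth as $g$ and $f$. On $W_0+u$ we have $\varphi_{ki}\le b$, so they define a copy.

Suppose that stage $k$ rejects $x\in X$. By the choice of the $M_k$, some $\varphi_{ki}$ then exceeds $H$, $g(\cdot-u)$, $f(\cdot-u)$ and all $\varphi_{k'i'}$ with $k'>k$ by more than $2$ near $x$. Therefore
\begin{equation}\label{local}
\tilde f=\tilde g=G_k>H\quad\mbox{near }x,\qquad\mbox{where }G_k=\mu\big((\varphi_{k'i})_{k'\le k,\,i}\big).
\end{equation}
The function $G_k$ is determined by the first $k$ stages. It is defined whenever stage $k$ is not void.

\smallskip
\emph{Step 4: the run of the method.}
We may assume that the method is defined for all possible answers. Regard its output as an $(N+1)$st call, and simulate it as follows. Present its first point to stages $1,2,\dots$ until some stage $k$ rejects it. Answer as the oracle would if both objectives were $G_k$. Present the next point to stages $k+1,k+2,\dots$, and continue in this way. The simulation ends at the $(N+1)$st rejection or at the first void stage, where stage $T+1$ counts as void.

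The point presented to stage $k$ is $\mathcal F_{k-1}$-measurable. By \eqref{reject}, the expected number of stages used is at most $130(N+1)=T/10$. So the simulation ends by stage $T$ with probability at least $9/10$. Together with \eqref{good}, this shows that with probability at least $4/5$ the set $U_T$ is large and all $N+1$ points are rejected.

By Fubini's theorem we can fix a realization of the stages, with $U_T$ large, for which all $N+1$ points are rejected with probability at least $4/5$ over the seed. For such seeds, \eqref{local} shows that the simulated run is the true run on the copy. It also shows that $\tilde f(\hat x)=\tilde g(\hat x)>H$. This proves (i).

Now let $\diam W\le\rho/12$, so that $W=W_0$. Put $u'=u+3(y_2-y_1)$. Then $\|u'\|\le\rho/2$ and $W+u'\subset K+u$. Step 3 with $u'$ in place of $u$, and with the same functions $\varphi_{ki}$, gives a second copy which satisfies \eqref{local}. For the seeds above, the method returns the same point on both copies. Their solution sets lie in $W+u$ and $W+u'$, and these sets are at distance at least $2\diam W$ from each other. So $\hat x$ is at distance at least $\diam W$ from one of them. This proves (ii).
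\end{proof}

\begin{Remark}
Consider the least number of calls with which a method finds an $(\eta,\varepsilon)$-solution of every copy with probability at least $1/2$. By Theorems \ref{thmA} and \ref{thmL} and Lemma \ref{lemcopy}, this number plus one is of order $1+\kappa$. The constants depend only on $R/\rho$. In the situation of (ii), every $(\eta,\varepsilon)$-solution of a copy is within $\diam W$ of its solution set. So the bound on the distance is matched as well.
\end{Remark}

\begin{Remark}
The copies are steep away from the near-optimal set. Theorem \ref{thmL} thus concerns the setting of \cite{DDPR}, where no global regularity constant is available. It does not exclude faster methods for classes with such a constant.

For the same reason, the constant $L$ of Theorem \ref{thmB} may be much larger for a copy than for the original problem. This can be avoided when $f$ is affine. A translation then changes $f$ only by a constant, so we may keep $f$ itself and alter only $g$. The same proof gives (ii) and the inequality for $\tilde g$ in (i). We do not know whether the logarithm in Theorem \ref{thmB} can be removed.
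\end{Remark}

\section{Examples}
We now estimate $\kappa$ in some cases. These are analytic estimates of the number of calls; we report no numerical experiments. The algorithms do not need to know any of the structure used below. Throughout, $x^*$ is a point of $S$.

\subsection{The subgradient and cutting plane bounds}
Let $f$ and $g$ be Lipschitz with constants $L_f$ and $L_g$, and put $r=\min\{\varepsilon/L_f,\eta/L_g\}$. Then $x^*+r\B\subset W(\eta,\varepsilon)$, and \eqref{cap} gives
\[
\kappa(\eta,\varepsilon)\le\frac n2\log\Big(1+\frac{R^2}{nr^2}\Big)\le\frac{R^2}{2r^2}.
\]
So (SBP-M) attains the order $R^2/r^2$ in high dimension and the order $n\log(R/r)$ at high accuracy.

Next, for general $f$ and $g$, suppose that $P=W(\eta,\varepsilon)\cap C$ has an interior point. By John's theorem, $P$ contains an ellipsoid of volume at least $n^{-n}\vol P$. Its semi-axes are at most $R$, so Lemma \ref{lemcap}(i) with $\tau=R$ gives
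\[
\kappa(\eta,\varepsilon)\le\frac12+n\log n+\log\frac{\vol(R\B)}{\vol P}.
\]

\subsection{Selecting a solution of a data fitting problem}
Let $f$ be $L_f$-Lipschitz, and let $g(x)=h(Mx)$ with $h$ convex and $L_h$-Lipschitz. Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the square roots of the eigenvalues of $M^TM$. Put $r=\varepsilon/L_f$ and $\delta=\eta/L_h$. The ellipsoid
\[
\{x^*+d:\ \|d\|^2/r^2+\|Md\|^2/\delta^2\le1\}
\]
lies in $W(\eta,\varepsilon)$, and its semi-axes satisfy $a_i^{-2}=r^{-2}+\mu_i^2\delta^{-2}$. Since $\log(1+s+t)\le s+\log(1+t)$ for $s,t\ge0$,
\begin{equation}\label{fit}
\kappa(\eta,\varepsilon)\le\frac{R^2L_f^2}{2\varepsilon^2}+\max_{p\ge0,\ \sum p_i\le R^2}\ \frac12\sum_i\log\Big(1+\frac{p_i\mu_i^2}{\delta^2}\Big).
\end{equation}
\begin{enumerate}[(i)]
\item If $M$ has rank $m\ge1$, concavity bounds the last term by $\frac m2\log(1+R^2\mu_1^2/(m\delta^2))$. The same computation gives the bound of Example \ref{exintro}.
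\item Suppose that $\mu_i\le i^{-q}$ with $q>0$. Put $k=(R/\delta)^{2/(2q+1)}$, and apply Lemma \ref{lemcap}(i) with $\tau=\delta k^q$ to the indices with $\mu_i>0$. The last term of \eqref{fit} is then at most
\[
\frac k2+q\sum_i\log^+\frac ki\le\Big(q+\frac12\Big)\Big(\frac{RL_h}\eta\Big)^{2/(2q+1)} .
\]
\end{enumerate}
Both bounds are free of the dimension, and both improve on the dependence $\eta^{-2}$ for general Lipschitz functions.

Assume in addition an error bound $g(x)-\alpha\ge\beta\dist(x,\argmin_Cg)^\nu$ on $C$, with $\beta>0$ and $\nu\ge1$. Then $\eta=\beta(\varepsilon/L_f)^\nu$ is admissible. In case (i), with the other constants fixed, (SBP-MF) reaches $|f(\hat x)-f^*|\le\varepsilon$ after
\[
O\big((\varepsilon^{-2}+m\nu\log(1/\varepsilon))\log(1/\varepsilon)\big)
\]
calls, without knowing $\beta$, $\nu$ or $M$. The general bound of \cite{ZCXZ} for this margin has order $\varepsilon^{-2\nu}$ up to a logarithm.

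\subsection{A flat lower level objective}
Example 2.1 of \cite{DDPR} has $C=[-2,2]$, $f(x)=(x-1)^2$ and $g(x)=\delta\max\{x,0\}^2$. Any fixed margin fails once $\delta$ is small enough. More generally, let $g$ be any nonnegative convex function which vanishes exactly on $(-\infty,0]$. Then $S=\{0\}$ and $f^*=1$.

For $0<\varepsilon<1$ the margin $\eta=g(\varepsilon/2)$ is admissible, and $W(\eta,\varepsilon)$ contains $[-\varepsilon/3,\varepsilon/3]$. With $x_0=0$ and $R=2$ we get
\[
\kappa(\eta,\varepsilon)\le\tfrac12\log(1+36/\varepsilon^2).
\]
Theorem \ref{thmB} therefore gives one bound for all these functions $g$, however flat they are, and whether or not they satisfy a H\"olderian error bound.

\begin{thebibliography}{99}\small
\bibitem{BS} A. Beck and S. Sabach, A first order method for finding minimal norm-like solutions of convex optimization problems, \emph{Math. Program.} 147 (2014), 25--46.
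\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, \emph{IEEE Trans. Inform. Theory} 63 (2017), 4709--4724.
\bibitem{Cabot} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, \emph{SIAM J. Optim.} 15 (2005), 555--572.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile, A second-order perceptron algorithm, \emph{SIAM J. Comput.} 34 (2005), 640--668.
\bibitem{CDLZ} S. Chatterjee, J. Duchi, J. Lafferty and Y. Zhu, Local minimax complexity of stochastic convex optimization, \emph{Adv. Neural Inf. Process. Syst.} 29 (2016).
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
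\bibitem{CDP} K. Crammer, M. Dredze and F. Pereira, Exact convex confidence-weighted learning, \emph{Adv. Neural Inf. Process. Syst.} 21 (2008).
\bibitem{DDPR} S. Dempe, J. Dutta, T. Pandit and K. S. Mallikarjuna Rao, A simple algorithm for the simple bilevel programming (SBP) problem, arXiv:2504.12168.
\bibitem{JTZ} L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.
\bibitem{LTVP} P. Latafat, A. Themelis, S. Villa and P. Patrinos, On the convergence of proximal gradient methods for convex simple bilevel optimization, arXiv:2305.03559.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995), 111--147.
\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.
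\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nesterov} Yu. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{RN} A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, \emph{Math. Program.} 199 (2023), 305--341.
\bibitem{SX} K. Scheinberg and Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867.
\bibitem{Solodov} M. Solodov, An explicit descent method for bilevel convex optimization, \emph{J. Convex Anal.} 14 (2007), 227--237.
\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, \emph{Soviet Math. Dokl.} 37 (1988), 226--230.
\bibitem{WSJ} J. Wang, X. Shi and R. Jiang, Near-optimal convex simple bilevel optimization with a bisection method, arXiv:2402.05415.
\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
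\end{thebibliography}

\end{document}
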